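# A SHORT PROOF OF THE INTEGRAL DUALITY GAP BOUND IN THE CHINESE POSTMAN PROBLEM

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Let $G=(V,E)$ be a connected graph with non-negative integer edge weights $w$, let $T\subseteq V$ be non-empty and of even size, and let $F$ be a minimum weight $T$-join with $n_F$ components. Korach and Penn proved that there is an integral packing of $T$-cuts of value at least $w(F)-(n_F-1)$. Moreover, the packing can be chosen to miss at most one unit of weight in each component of $F$, and none in a prescribed component.

We give a short, self-contained proof of the whole theorem. It is a single induction in which each step either contracts an edge or subtracts the star of a vertex from the weights. The main point is that, once certain single edges have been contracted, the step that Sebő used for bipartite graphs works in every graph. The proof also yields a polynomial greedy algorithm.

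## 1. INTRODUCTION

Consider a connected graph $G=(V,E)$, weights $w:E\to\mathbb Z_{\ge0}$, and a non-empty set $T\subseteq V$ of even size. A *$T$-join* is an inclusionwise minimal edge set whose vertices of odd degree are exactly those of $T$. For $S\subseteq V$, the *cut* $\delta(S)$ consists of the edges with exactly one end in $S$. It is a *$T$-cut* if $|S\cap T|$ is odd. An *integral packing* of $T$-cuts is a list of $T$-cuts, with repetitions allowed, in which each edge $e$ is used at most $w(e)$ times. Its *value* is the number of cuts in the list.

Write $\tau_w$ for the minimum weight of a $T$-join and $\nu_w$ for the maximum value of an integral packing. Every $T$-join meets every $T$-cut, so the *integral duality gap*
$$\Delta_w=\tau_w-\nu_w$$
is non-negative.

Edmonds and Johnson [2] showed that fractional packings attain $\tau_w$. Seymour [10] showed that $\Delta_w=0$ when every circuit has even weight. For general weights, Korach and Penn [5] proved that $\Delta_w\le n_F-1$, where $n_F$ is the number of components of any minimum weight $T$-join $F$. Their theorem also controls the gap in each component separately. It is stated in full as Theorem 3.1.

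The earlier proofs known to us all pass through a structural result.

- Korach and Penn [5] round a half-integral dual solution. They use the laminar family of level sets produced by a primal algorithm, a case analysis of these sets, and a postoptimality procedure.
- Sebő obtained the bound $n_F-1$ from his structure theorem on distances [9], as is reported in [5].
- Frank and Szigeti [3] derived a generalization of the Korach–Penn theorem, again from Sebő's theorem.
- Ageev and Kostochka [1] gave a short proof based on their study of the coarsest vertex partitions whose shrinking creates no negative circuit.

The proof below needs no such result, and it does not use the theorems of Edmonds–Johnson or Seymour. It rests on one lemma about a path and a circuit.

The closest earlier argument is Sebő's quick proof [8] of Seymour's theorem. Sebő gives the edges of $F$ negative length, takes a shortest path with as few edges as possible, and removes the star of its end vertex. That choice of vertex, together with statement (3.1) and Case (i) in the proof of Lemma 3.1, is his argument, written here for integer weights.

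In a non-bipartite graph, a circuit of length 1 may block this step. We show that such a circuit contains an edge of weight 1 that is an entire component of $F$, other than the prescribed one. The theorem allows us to give up that edge. So we contract all edges of this kind in advance, one at a time, and the step is never blocked.

Single-edge components on odd circuits also carry the loss in [5], and they appear in the factor-critical subgraphs of [9]. Our contribution is the observation that they can be contracted first, so that the structure around them never has to be found. The comparison with [1] is based on the authors' summary of their method, and individual steps below may also occur there.

Section 2 fixes the notation. Section 3 contains the proof and the algorithm. Section 4 recovers the application to flows in the plane.

## 2. DEFINITIONS AND NOTATIONS

**2.1.** Graphs are finite and may have loops and parallel edges. Paths and circuits repeat no vertex; a loop and a pair of parallel edges count as circuits. The segment of a path $P$ between $u$ and $v$ is $P[u,v]$. The *star* of a vertex $x$ is the cut $\delta(x)=\delta(\{x\})$.

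**2.2.** The graph $G/e$ is obtained by deleting the edge $e$ and identifying its ends. Every cut of $G/e$ is a cut of $G$ that avoids $e$.

**2.3.** Let $F\subseteq E$ be any edge set and let $w:E\to\mathbb Z_{\ge0}$. The *length* of an edge is
$$\ell(e)=\begin{cases}-w(e)& e\in F,\\ \phantom{-}w(e)& e\notin F.\end{cases}$$
The length of a path or circuit is the sum of the lengths of its edges. The triple $(G,F,w)$ is *conservative* if no circuit has negative length. The *components* of $F$ are those of the subgraph formed by the edges of $F$ and their ends.

**2.4.** An *$F$-packing* is a list of cuts, each containing exactly one edge of $F$, in which every edge $e$ is used at most $w(e)$ times. The *loss* of an edge $f\in F$ is $w(f)$ minus the number of times $f$ is used. The loss of a subset of $F$ is the sum of the losses of its edges. Losses are non-negative integers.

**2.5.** Fix a vertex $r$, called the *root*. An edge $e$ is *disposable* if either

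- $w(e)=0$, or
- $w(e)=1$, and $e$ by itself is a component of $F$ that does not contain $r$.

In both cases $\ell(e)\le0$.

## 3. DUALITY GAP

We first find the star to be subtracted, and then carry out the induction.

**Lemma 3.1:** *Let $(G,F,w)$ be conservative, let the root $r$ be an end of an edge of $F$, and suppose that no edge is disposable. Then there is a vertex $x$ such that $\delta(x)$ contains exactly one edge of $F$, and every circuit containing two edges of $\delta(x)\setminus F$ has length at least 2.*

**Proof:** All weights are positive, so $F$ contains no loop. Call a path *lowest* if it starts at $r$ and has minimum length among all paths starting at $r$, whatever their other end. This minimum is negative, since $r$ is an end of an edge of $F$. We claim:

> **(3.1)** If a lowest path $Q$ ends at $v$, then its last edge is the only edge of $F$ at $v$.

Every final segment $Q[u,v]$ has length at most 0, since otherwise $Q[r,u]$ would be shorter than $Q$. In particular, the last edge of $Q$ is in $F$. Suppose $g=vu$ is another edge of $F$ at $v$. If $u$ is not on $Q$, then $Q+g$ is a path shorter than $Q$. If $u$ is on $Q$, then $Q[u,v]+g$ is a negative circuit. Both are impossible, so (3.1) holds.

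Now let $P$ be a lowest path with as few edges as possible, and let $x\ne r$ be its end. By (3.1), the last edge of $P$ is the only edge of $F$ at $x$. Let $C$ be a circuit containing two edges of $\delta(x)\setminus F$. Then $C$ does not contain the last edge of $P$.

*Case (i): $C$ contains a vertex of $P$ other than $x$.* Let $z$ be the last such vertex on $P$. By the choice of $P$, the path $P[r,z]$ is not lowest, so $\ell(P[z,x])\le-1$. Each of the two arcs of $C$ between $z$ and $x$ forms a circuit with $P[z,x]$, and therefore has length at least 1. Hence $\ell(C)\ge2$.

*Case (ii): $C$ meets $P$ only in $x$.* If $C$ has no edge of $F$, then $\ell(C)\ge2$. Otherwise take an edge $g=uv$ of $C\cap F$; neither $u$ nor $v$ is $x$. Start at $x$ and follow $C$ in each of the two directions, stopping just after traversing $g$. This gives two paths $A$ and $B$, one ending at $u$ and the other at $v$. Together they cover $g$ twice and every other edge of $C$ once, so
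$$\ell(C)=\ell(A)+\ell(B)+w(g).$$
Both $P+A$ and $P+B$ are paths starting at $r$, so $\ell(A)\ge0$ and $\ell(B)\ge0$.

Thus $\ell(C)\ge2$ unless $w(g)=1$ and $\ell(A)=\ell(B)=0$. In that event $P+A$ and $P+B$ are lowest, and by (3.1) the edge $g$ is the only edge of $F$ at $u$ and at $v$. Since $r$ is not on $C$, the edge $g$ is disposable, contrary to the assumption.

Q.E.D.

**Lemma 3.2:** *Let $(G,F,w)$ be conservative and let $r$ be any vertex. Then there is an $F$-packing in which every component of $F$ has loss at most 1, and the component containing $r$, if there is one, has loss 0.*

**Proof:** We use induction on $|E|+w(E)$. If $F=\emptyset$, take the empty list. Otherwise we may assume that $r$ is an end of an edge of $F$: if it is not, moving it to such a vertex only strengthens the claim.

*Case 1: some edge $e$ is disposable.* If $C$ is a circuit of $G/e$, then $C$ or $C+e$ is a circuit of $G$. As $\ell(e)\le0$, it follows that $\ell(C)\ge0$. So we may apply induction to $(G/e,\,F-e,\,w)$, with the image of $r$ as root. The resulting list is also an $F$-packing in $G$.

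Let $K$ be a component of $F$. The set $K-e$ is empty or lies within one component of $F-e$ in $G/e$, and that component contains the root if $K$ does. Hence $K-e$ has loss at most 1, and has loss 0 if $K$ contains $r$. Putting $e$ back adds loss only if $w(e)=1$ and $K=\{e\}$. In that case $K$ has loss 1 and does not contain $r$, as required.

*Case 2: no edge is disposable.* Take the vertex $x$ of Lemma 3.1, and subtract 1 from the weight of every edge of $\delta(x)$. The weights remain non-negative. A circuit that meets $\delta(x)$ contains exactly two of its edges. If one of the two is in $F$, the length of the circuit does not change. Otherwise its length was at least 2 and drops by 2.

So the new triple is conservative. Apply induction to it and add $\delta(x)$ to the list obtained. This gives an $F$-packing for $w$ with the same losses.

Q.E.D.

**Theorem 3.1 (Korach and Penn [5]):** *Let $G=(V,E)$ be connected, let $T\subseteq V$ be non-empty and of even size, and let $w:E\to\mathbb Z_{\ge0}$. Let $F$ be a minimum weight $T$-join with $n_F$ components, and let $K_0$ be any one of them. Then there is an integral packing of $T$-cuts, each containing exactly one edge of $F$, such that:*

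*(a) its value is at least $w(F)-(n_F-1)$, and so $\Delta_w\le n_F-1$;*

*(b) for every component $K$ of $F$, the total value of the cuts that meet $K$ is $w(K)$ or $w(K)-1$;*

*(c) the total value of the cuts that meet $K_0$ is $w(K_0)$.*

**Proof:** For any circuit $C$, the odd-degree vertices of $F\triangle C$ are those of $T$, so $F\triangle C$ contains a $T$-join. Therefore
$$\ell(C)=w(F\triangle C)-w(F)\ge0,$$
and $(G,F,w)$ is conservative. (This observation goes back to Guan [4].)

Apply Lemma 3.2 with $r$ in $K_0$. Every cut $\delta(S)$ in the list is a $T$-cut, because
$$|S\cap T|\equiv|F\cap\delta(S)|=1\pmod 2.$$
The number of cuts meeting a component $K$ is $w(K)$ minus the loss of $K$. This gives (b) and (c), and summing over the components gives (a).

Q.E.D.

The bound is attained for every $n_F$, by the following example from [5]. Take the complete graph on $2n$ vertices, with $T=V$ and $w\equiv1$. A minimum $T$-join is a perfect matching, so $\tau_w=n_F=n$. Any two non-empty cuts of a complete graph share an edge, so $\nu_w=1$.

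The original proof is algorithmic. Ours is too, once each star is subtracted as many times as possible in a single step. Only here do we use an outside result: in an undirected graph without negative circuits, a shortest path between two given vertices can be found in polynomial time [6, Section 29.2].

**Proposition 3.1:** *Given a conservative triple $(G,F,w)$ and a root $r$, a packing as in Lemma 3.2 can be found in polynomial time, with the weights and the multiplicities of the cuts written in binary.*

**Proof:** For a vertex $x$ with $|\delta(x)\cap F|=1$, let $\alpha(x)$ be the largest integer $\alpha$ such that

- $\alpha\le w(e)$ for all $e\in\delta(x)$, and
- $2\alpha\le\ell(C)$ for all circuits $C$ containing two edges of $\delta(x)\setminus F$.

It can be computed by finding a shortest $u$–$v$ path in $G-x$ for each pair of edges $xu,xv$ of $\delta(x)\setminus F$.

While $F\neq\emptyset$, move $r$ to an end of an edge of $F$ if it is not already one, and perform one of the following steps.

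1. If some edge is disposable, contract it.
2. Otherwise choose any $x$ with $\alpha(x)\ge1$; one exists by Lemma 3.1. Record $\delta(x)$ with multiplicity $\alpha(x)$, and subtract $\alpha(x)$ from the weights of its edges.

Step 1 is the reduction of Case 1 in Lemma 3.2. Step 2 repeats the reduction of Case 2, which needs only that the new weights are non-negative and the new triple is conservative. Hence the output has the required losses.

Step 1 occurs at most $|E|$ times. Step 2 leaves $\alpha(x)=0$, and it increases no weight and no circuit length. So $x$ cannot be chosen again until an edge other than a loop has been contracted. There are at most $|V|-1$ such contractions, so Step 2 occurs at most $|V|^2$ times.

Q.E.D.

## 4. PLANE INTEGRAL MULTICOMMODITY FLOWS AND T-CUTS

Let $G=(V,E)$ be a connected plane graph, let $F\subseteq E$ be a set of demand edges, and let $w:E\to\mathbb Z_{\ge0}$ give the demands on $F$ and the capacities on $E\setminus F$. An *integral flow* is a list of circuits, each containing exactly one edge of $F$, that uses every edge $e$ at most $w(e)$ times. The *unmet demand* of $f\in F$ is $w(f)$ minus the number of listed circuits through $f$. The *cut condition* requires $w(D\cap F)\le w(D\setminus F)$ for every cut $D$.

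Seymour's dualization [10] turns Lemma 3.2 into the flow theorem of [5].

**Corollary 4.1:** *If $(G,F,w)$ is as above and satisfies the cut condition, then there is an integral flow with the following properties. The demand edges drawn in any one face of $(V,E\setminus F)$ have total unmet demand at most 1, and those in one prescribed face have none.*

**Proof:** Let $G^*$ be the plane dual of $G$, with the same names for its edges. The circuits of $G^*$ are the minimal non-empty cuts of $G$, so $(G^*,F,w)$ is conservative. The components of $F$ in $G^*$ are the sets of demand edges drawn in a common face of $(V,E\setminus F)$.

Apply Lemma 3.2 to $G^*$, with the root inside the prescribed face. Each cut in the list is a disjoint union of circuits of $G$. Keep only the circuit that contains its edge of $F$. The result is an integral flow whose unmet demands are the losses of the packing.

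Q.E.D.

## CONCLUDING REMARKS

(a) The proof shows directly why the gap is at most one unit per component. A unit is given up only when it is all that remains of its component, and the component of the root never gives one up.

(b) In Lemma 3.1, the absence of disposable edges of weight 1 serves only to exclude circuits of length exactly 1. If every circuit has even weight, no such circuit exists. Evenness is preserved by contracting edges of weight 0 and by subtracting stars, so in this case nothing has to be given up. The argument then reduces to Sebő's proof [8] of Seymour's theorem. Thus the Korach–Penn theorem costs just one more contraction rule and Case (ii) of Lemma 3.1. For background on this circle of results, see [7].
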